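# Representation of Semialgebraic Multifunctions by Convex-Valued Ones, with Applications

Claude

*Autonomous unpublished manuscript*

The variational-like inequality of Parida and Sen involves the multifunction $x\mapsto M(x,V(x))$, where $M$ is continuous and $V$ is upper semicontinuous with compact convex values in $R^p$. We prove that a semialgebraic, upper semicontinuous, compact-valued multifunction from a closed convex subset of $R^n$ into $R^n$ has this form if and only if it has connected values and admits continuous graph approximations on compact sets. One can then take $p=n$, or $p=2n-1$ if $M$ is to be semialgebraic. Both numbers are best possible. For $n\ge2$ and multifunctions that are not semialgebraic, no bound on $p$ exists.

## 1. Introduction

Let $S\subset R^n$ and $C\subset R^p$ be closed convex sets, let $M:S\times C\to R^n$ and $\eta:S\times S\to R^n$ be continuous, and let $V$ be an upper semicontinuous multifunction on $S$ with compact convex values in $C$. Parida and Sen [1] proved existence theorems for the problem of finding $\bar x\in S$ and $\bar y\in V(\bar x)$ with

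$$\langle M(\bar x,\bar y),\eta(x,\bar x)\rangle\ge0\qquad\text{for all } x\in S. \tag{1}$$

Solvability of (1) depends on $M$ and $V$ only through

$$T(x)=\{M(x,y):y\in V(x)\}. \tag{2}$$

In particular, the choice $\eta(x,\bar x)=x-\bar x$ gives the problem of finding $\bar x\in S$ and $\bar z\in T(\bar x)$ with

$$\langle\bar z,x-\bar x\rangle\ge0\qquad\text{for all }x\in S. \tag{3}$$

We call (2) a *representation of $T$ of order $p$*, and use the same term when $M$ takes values in $R^m$. The sets $T(x)$ need not be convex or even contractible, and [1] places no restriction on $p$. This leads to two questions. Which multifunctions have a representation, and how large must its order be?

For a single set, the Hahn–Mazurkiewicz theorem answers both: the set must be a locally connected continuum, and one variable suffices. For multifunctions, the parametrization theorems of Ekeland and Valadier [4] and Ornelas [5] concern convex values that vary continuously with $x$. Lassonde [6] studied fixed points of multifunctions that are given as compositions of convex-valued ones. The closest results known to us are the graph approximation theorems of Cellina [7] for convex values, and of Mas-Colell [8] and Górniewicz, Granas and Kryszewski [9] for contractible values. Cellina's theorem gives a necessary condition for (2). We know of no earlier converse.

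The main result is Theorem 2 in Section 2. It supplies the converse for semialgebraic multifunctions with connected values, and bounds the order. Section 3 shows that the bounds are exact for $m=n$, and that both the converse and the bounds fail without the semialgebraic hypothesis. Section 4 contains applications to (3), to compositions, and to the problem of recognizing the form (2).

## 2. A Representation Theorem

All multifunctions have nonempty compact values. *Upper semicontinuous* (u.s.c.) means locally bounded with closed graph. A multifunction $T:S\to R^m$ is *approximable* if, for every compact convex $S_0\subset S$ and every $\varepsilon>0$, some continuous $f:S_0\to R^m$ has its graph in the $\varepsilon$-neighborhood of the graph of $T$. A u.s.c. multifunction with convex values [7], or more generally with contractible values [8, 9], is approximable. We write $I=[0,1]$. A *box* is a product of compact intervals, some of which may be points.

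A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map or multifunction is semialgebraic if its graph is, and a family $f_a$ is semialgebraic if $(a,y)\mapsto f_a(y)$ is. We use quantifier elimination, cell decomposition, triangulation and dimension theory freely, together with the following facts [10, 11].

**(A)** (Hardt) The range of a continuous semialgebraic map has a finite semialgebraic partition such that, over each piece, the map is semialgebraically a product projection.

**(B)** Let $A$ be a closed semialgebraic subset of a semialgebraic set $X$. Continuous semialgebraic real functions on $A$ have extensions of the same kind to $X$, and $A$ is a semialgebraic retract of an open neighborhood in $X$. Consequently, a continuous semialgebraic map from $A$ to a compact semialgebraic set extends to a neighborhood of $A$.

**(C)** In a uniformly bounded semialgebraic family of continuous paths, the variation of a path (the sum of the variations of its components) is a bounded semialgebraic function of the parameters and endpoints. It is continuous if the family is jointly continuous.

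Fact (C) holds because the components have a bounded number of intervals of monotonicity. The variation is therefore a maximum over partitions with a fixed number of points.

Our first lemma is a special case of results of Walsberg [12, Corollary 2.9 and Theorem 7.1]. We include a direct proof.

**Lemma 1.** *Let $f_a:I^k\to R^m$ be a uniformly bounded, equicontinuous, semialgebraic family. Its closure in the uniform norm can be identified homeomorphically with a compact semialgebraic set $B$ so that evaluation $B\times I^k\to R^m$ is semialgebraic.*

*Proof.* It suffices to identify in this way some compact set containing the family, so we may assume $m=1$. Let $E$ be the unit sphere in the space of polynomials $P(y,z)$ of degree at most $D$. For $D$ large, each $f_a$ satisfies $P(y,f_a(y))\equiv0$ for some $P\in E$. Let $X$ consist of all pairs $(P,f)$ such that $P\in E$, $P(y,f(y))\equiv0$, and $f$ obeys the common bound and the common (semialgebraic) modulus of continuity of the family. By the Arzelà–Ascoli theorem, $X$ is compact.

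Take a cylindrical decomposition of $E\times I^k\times R$ adapted to $\{P(y,z)=0\}$. If $(P,f)\in X$, then on each open cell of $I^k$ over $P$, the function $f$ agrees with one of the section functions of the decomposition. These choices determine $f$. Thus $X$ is a finite disjoint union of sheets $\{(P,f_{j,P}):P\in E_j\}$, $j=1,2,\dots$, with $E_j$ and $f_{j,P}$ semialgebraic. The map $P\mapsto f_{j,P}$ is continuous pointwise on the open cells, hence uniformly. In these coordinates the metric $d$ of $X$ is semialgebraic.

For closed semialgebraic $Y\subset E$, let $X_Y$ be the part of $X$ over $Y$. We construct a continuous semialgebraic injection of $X_Y$ into a Euclidean space by induction on $\dim Y$. Let $Y'$ be the union of the boundaries in $Y$ of the sets $Y\cap E_j$. Then $\dim Y'<\dim Y$, and the sheet number $j$ is locally constant over $Y\setminus Y'$. Extend each component of the injection $\psi$ of $X_{Y'}$ by Hausdorff's formula

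$$\psi_i(\xi)=\min_{\zeta\in X_{Y'}}\left[\psi_i(\zeta)+\frac{d(\xi,\zeta)}{d(\xi,X_{Y'})}-1\right].$$

The required injection is $(P,f)\mapsto(P,\ j\operatorname{dist}(P,Y'),\ \psi(P,f))$. Here the distance to an empty set is read as $1$, and $\psi$ is omitted if $X_{Y'}$ is empty.

So $X$ is a compact semialgebraic set. Its quotient by the closed semialgebraic relation of having the same $f$ is again one [10, Chap. 10, (2.15)]. This quotient is the required set. ∎

We call such a $B$ a *semialgebraic set of maps*, and regard it as a subset of a Euclidean space. The next lemma is an elementary relative of the reparametrization lemma of Yomdin and Gromov [13].

**Lemma 2.** *Let $f_a:I^k\to R^m$ be a uniformly bounded semialgebraic family of continuous maps. There is a semialgebraic family of homeomorphisms $r_a$ of $I^k$, fixing $0$, such that the family $f_a\circ r_a$ is equicontinuous.*

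*Proof.* The case $k=0$ is trivial. For $k\ge1$, let $v_a(y,t)$ be the variation of $u\mapsto(u,f_a(y,u))$ on $[0,t]$, where $y\in I^{k-1}$. Let $\tau_a(y,\cdot)$ be the inverse of $v_a(y,\cdot)/v_a(y,1)$. By (C), the map $(y,s)\mapsto(y,\tau_a(y,s))$ is a homeomorphism, and the paths $\varphi_a(y)=f_a(y,\tau_a(y,\cdot))$ have a common Lipschitz constant.

By Lemma 1, the $\varphi_a$ form a bounded semialgebraic family of continuous maps from $I^{k-1}$ into a semialgebraic set of paths. Induction gives homeomorphisms $r'_a$ with $\varphi_a\circ r'_a$ equicontinuous. Put $r_a(y,s)=(r'_a(y),\tau_a(r'_a(y),s))$. ∎

A *regularization* is a bounded continuous semialgebraic map $F:R^n\times(0,1]\to R^m$. Let $F^*(x)$ be the set of all limits of $F(x_i,\varepsilon_i)$ with $x_i\to x$ and $\varepsilon_i\to0$. It contains $F_0(x)=\lim_{\varepsilon\to0}F(x,\varepsilon)$, which exists because $F$ is bounded and semialgebraic.

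The multifunction $F^*$ is u.s.c. and semialgebraic. Its values are connected, being decreasing intersections of continua. Its graph has dimension at most $n$, since it is the part added to the graph of $F$ by taking the closure. Hence $F^*$ is single-valued outside the zero set of a nonzero polynomial.

**Lemma 3.** *Let $T:I^n\to R^m$ be u.s.c., semialgebraic and approximable. Then there is a regularization $F$ with $F^*(x)\subset T(x)$ for all $x\in I^n$.*

*Proof.* Let $Z$ be the graph of $T$ and $\pi:Z\to I^n$ the projection. By (A) and triangulation, we identify $I^n$ with a simplicial complex $K$ such that $\pi$ is a product over each open simplex.

Let $E$ be the set of $(z,y,t)\in Z\times K\times(0,1]$ for which $\pi z$ and $y$ lie in the same open simplex. We first construct a continuous semialgebraic $\Lambda:E\to Z$ with

$$\|\pi\Lambda(z,y,t)-y\|<t. \tag{4}$$

Let $E_d$ be the closed subset of $E$ where $\pi z=y$ or $y$ lies in the $d$-skeleton. On $E_{-1}$ put $\Lambda=z$.

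Suppose $\Lambda$ is defined on $E_{d-1}$. By (B), it has an extension $\Lambda'$ satisfying (4) on an open neighborhood $O$ of $E_{d-1}$ in $E$. Let $O'$ be the set of $(z,y,t)\in E$ such that $(z',y,t)\in O$ whenever $z'\in Z$ and $\pi z'$ lies on the segment $[\pi z,y]$. This set contains $E_{d-1}$, and it is open because $Z$ is compact. Choose a continuous semialgebraic $\mu:E\to I$ equal to $0$ near $E_{d-1}$ and to $1$ outside $O'$.

A point of $E_d\setminus E_{d-1}$ lies over an open $d$-simplex. Use the product structure there to move $z$ to a point $z'$ over $(1-\mu)\pi z+\mu y$, and put $\Lambda(z,y,t)=\Lambda'(z',y,t)$. This is defined outside $O'$ as well, since there $\pi z'=y$. Near $E_{d-1}$ it agrees with $\Lambda'$, so it is continuous on $E_d$. This completes the induction.

Write $x_v$ for the barycentric coordinates of $x$, and let $\delta=1/(n+2)$. Approximate $T$ by a polynomial map and retract its graph into $Z$. This gives a continuous semialgebraic $s:K\to Z$ with $|(\pi s(x))_v-x_v|<\delta$ for all $x$ and $v$. For $t\in I$ define

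$$\theta_t(a)=ta+(1-t)\max(a-\delta,0),\qquad c_t(x)_v=\frac{\theta_t(x_v)}{\sum_w\theta_t(x_w)}.$$

The denominator is positive, since some $x_w\ge1/(n+1)$. For $t>0$ the map $c_t$ is a homeomorphism of $K$, because for each $y\in K$ exactly one $\kappa>0$ satisfies $\sum_v\theta_t^{-1}(\kappa y_v)=1$.

If $c_0(u)_v>0$, then $u_v>\delta$ and so $(\pi s(u))_v>0$. Thus, for $t>0$, the point $b_t(u)=(1-t)c_0(u)+t\pi s(u)$ lies in the same open simplex as $\pi s(u)$. Let $F(x,t)$ be the $R^m$-component of

$$\Lambda(s(u),b_t(u),t)\in Z,\qquad u=c_t^{-1}(x).$$

Both $b_t$ and $c_t$ tend uniformly to $c_0$. By (4), the other component of this point tends to $x$, uniformly, as $t\to0$. Since $Z$ is closed, $F^*\subset T$. Finally, extend $F$ to $R^n$ by the nearest-point projection onto $I^n$. ∎

The following theorem is the central step. It exchanges the coordinates of $x$, one at a time, for auxiliary variables ranging over intervals.

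**Theorem 1.** *Let $F$ be a regularization, $Q\subset R^n$ a compact semialgebraic set, and $0\le k\le n$. There exist a linear map $\ell:R^n\to R^{n-k}$, a regularization $H$ on $R^{n-k}$ with values in a semialgebraic set of maps $I^k\to R^m$, and a u.s.c. semialgebraic multifunction $W$ on $Q$ whose values are boxes in $I^k$, such that for all $x\in Q$:*

(i) *$g(W(x))\subset F^*(x)$ for every $g\in H^*(\ell x)$;*

(ii) *$F_0(x)\in g(W(x))$ for $g=H_0(\ell x)$.*

*Proof.* The case $k=0$ is trivial, and it suffices to treat $k=1$. Indeed, if $(\ell,H,W)$ serves for $k<n$, apply the case $k=1$ to $H$ on $\ell(Q)$ to obtain $(\ell',H',W')$. A path of maps on $I^k$ is a map on $I^{k+1}$, so $\ell'\ell$, $H'$ and $W(x)\times W'(\ell x)$ serve for $k+1$.

Let $F^*$ be single-valued where the polynomial $P$ is nonzero. Setting $F(x,0)=F_0(x)$ makes $F$ continuous on the set where $\varepsilon>0$ or $P(x)\ne0$. After a rotation, we may write $x=(x',t)$ with $P$ monic in $t$, say of degree $N$. Put $\ell x=x'$, and choose $\rho>0$ with $|t|\le\rho$ on $Q$.

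Let $\xi_1(x')\le\dots\le\xi_N(x')$ be the real parts of the complex roots of $P(x',\cdot)$, truncated to $[-\rho,\rho]$. Put $\xi_0=-\rho$ and $\xi_{N+1}=\rho$. These functions are continuous and semialgebraic. The polynomial $P(x',\cdot)$ has no zero in the open intervals $J_j(x')=(\xi_j,\xi_{j+1})$, whose midpoints we denote by $\mu_j(x')$.

Let $a=(x',\varepsilon)$ with $0\le\varepsilon\le1$. For $t\in J_j(x')$, let $v_j(a,t)$ be the variation of $u\mapsto(u,F(x',u,\varepsilon))$ between $\mu_j(x')$ and $t$, taken with the sign of $t-\mu_j(x')$. By (C), $|v_j|<L$ for some constant $L$. Define

$$w_a(t)=2jL+v_j(a,t),\qquad t\in J_j(x').$$

This function is strictly increasing on the union of the $J_j(x')$, with values in $\Delta=[-L,(2N+1)L]$. Let

$$\tau(a,s)=-\rho+\operatorname{length}\{t:w_a(t)<s\},\qquad s\in\Delta.$$

Then $\tau$ is semialgebraic, $\tau(a,\cdot)$ is nondecreasing from $-\rho$ to $\rho$, and $\tau(a,w_a(t))=t$.

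The function $\tau$ is jointly continuous, *including at $\varepsilon=0$*. To see this, let $(a_i,s_i)\to(a,s)$ and fix $t\in J_j(x')$. For large $i$ we have $t\in J_j(x_i')$. The segment from $\mu_j(x')$ to $t$ avoids the zeros of $P$, so $w_{a_i}(t)\to w_a(t)$ by (C). The indicator functions of the sets $\{w_{a_i}<s_i\}$ therefore converge to that of $\{w_a<s\}$ at all but finitely many points, and the lengths converge.

For $\varepsilon>0$ define the path

$$H(a)(s)=F(x',\tau(a,s),\varepsilon).$$

It is continuous in $(a,s)$. It is $1$-Lipschitz on each interval $w_a(J_j)$ and constant on each complementary interval, hence $1$-Lipschitz on $\Delta$. By Lemma 1, $H$ is a regularization with values in a semialgebraic set of paths. Put

$$W(x',t)=\{s\in\Delta:\tau((x',0),s)=t\}.$$

These sets are nonempty compact intervals, and the graph of $W$ is closed.

Let $g=\lim H(a_i)$ with $a_i\to(x',0)$, and let $s\in W(x)$. Then $\tau(a_i,s)\to t$, so $g(s)\in F^*(x)$. This proves (i).

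For (ii), choose $s_\varepsilon$ with $\tau((x',\varepsilon),s_\varepsilon)=t$, so that $H(x',\varepsilon)(s_\varepsilon)=F(x,\varepsilon)$. Any cluster point $s$ of $s_\varepsilon$ as $\varepsilon\to0$ lies in $W(x)$ and satisfies $H_0(x')(s)=F_0(x)$. Rescaling $\Delta$ to $I$ finishes the proof. ∎

We can now prove the main result.

**Theorem 2.** *Let $n,m\ge1$, let $S\subset R^n$ be nonempty, closed and convex, and let $T:S\to R^m$ be u.s.c. and semialgebraic. The following are equivalent:*

(a) *$T$ has a representation of some order;*

(b) *$T$ is approximable and has connected values;*

(c) *$T$ has a representation of order $n$;*

(d) *$T$ has a representation of order $n+m-1$ in which $M$ is semialgebraic.*

*In* (c) *and* (d), *$C$ can be taken to be the unit cube and $V$ to be semialgebraic and box-valued.*

*Proof.* Clearly (c) and (d) each imply (a). Assume (a). The values of $T$ are connected. Approximations $v$ of $V$ can be projected into $C$, and they then give approximations $M(x,v(x))$ of $T$. So (b) holds.

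Assume (b). It is enough to construct $M$ on the graph of $V$, since Tietze's theorem or (B) then extends it to $S\times C$.

*Step 1: reduction to $S=I^n$.* Let $\chi:R\to(0,1)$ be a semialgebraic homeomorphism, applied coordinatewise, and let $P_S$ be the nearest-point projection onto $S$. Put $\hat T(\chi x)=\chi(T(P_Sx))$, and put $\hat T=I^m$ on the boundary of $I^n$. Then $\hat T$ is u.s.c. and semialgebraic, with connected values.

For large $i$, let $f_i$ approximate $T$ within $1/i$ on $S\cap\{\|x\|\le i\}$. Define $\hat f_i(\chi x)=\chi(f_i(P_Sx))$ for $\|x\|\le i/2$, and extend this to a continuous map $I^n\to I^m$. Every cluster point of a sequence $(u_i,\hat f_i(u_i))$ lies in the graph of $\hat T$. Hence $\hat T$ is approximable.

A representation $(\hat M,\hat V)$ of $\hat T$ gives one of $T$, with $V(x)=\hat V(\chi x)$ and $M(x,y)=\chi^{-1}\hat M(\chi x,y)$ for $y\in V(x)$. So assume $S=I^n$.

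*Step 2: a representable part of $T$.* Lemma 3 and Theorem 1 with $k=n$ give a continuous semialgebraic $h:I^n\to R^m$ and a u.s.c. semialgebraic box-valued $U$ with $h(U(x))\subset T(x)$. Let $\alpha(x)$ be the lowest corner of $U(x)$. Its components are lower semicontinuous. Define a continuous semialgebraic map $v:S\times(0,1]\to I^n$ by

$$v_i(x,\varepsilon)=\min_{u\in S}\left[\alpha_i(u)+\|x-u\|/\varepsilon\right].$$

We have $\alpha_i(u)\le v_i(x,\varepsilon)\le\alpha_i(x)$ for some $u$ with $\|u-x\|\le\varepsilon$. Since $U$ is u.s.c. and box-valued, all cluster values of $v$ at $(x,0)$ lie in $U(x)$.

*Step 3: covering the values.* A connected finite complex of dimension at most $m$ is a continuous semialgebraic image of $I^m$. Indeed, let the first coordinate run along an edge path through all vertices. For each simplex of positive dimension, insert at one of its vertices $e$ a slab $I\times I^{m-1}$, mapped by

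$$(\theta,y)\mapsto|2\theta-1|\,e+(1-|2\theta-1|)\,\beta(y),$$

where $\beta$ maps $I^{m-1}$ onto the opposite face. By prefixing a polygonal path, we can send $0$ to any prescribed point, semialgebraically in that point.

Hence (A), triangulation and Lemma 2 give an equicontinuous semialgebraic family of maps $g_x$ with

$$g_x(I^m)=T(x),\qquad g_x(0)=h(\alpha(x)).$$

By Lemma 1, a semialgebraic set of maps $B$ contains all the maps $y\mapsto g_x(\lambda y)$, $\lambda\in I$, and all constants in $h(I^n)$.

Triangulate $S$ so that $x\mapsto(\alpha(x),g_x)$ is continuous on each open simplex. Let $A\subset S\times(0,1]$ consist of the pairs $(x,\varepsilon)$ for which every nonzero barycentric coordinate of $x$ is at least $\varepsilon$. Then $A$ is closed, $(\alpha(x),g_x)$ is continuous on $A$, and for each $x$ we have $(x,\varepsilon)\in A$ when $\varepsilon$ is small.

Take a semialgebraic retraction onto $A$ of an open neighborhood $O$, and let $\nu=\nu(x,\varepsilon)$ be its $S$-component. Shrink $O$ so that $\|\nu-x\|<\varepsilon$. Choose a continuous semialgebraic $\lambda:S\times(0,1]\to[0,2]$, equal to $2$ on $A$ and with support in $O$. Define $G(x,\varepsilon)\in B$ by

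$$G(x,\varepsilon)(y)=\begin{cases}h\big((1-\lambda)v+\lambda\alpha(\nu)\big),&0\le\lambda\le1,\\ g_\nu\big((\lambda-1)y\big),&1\le\lambda\le2.\end{cases}$$

The formulas agree at $\lambda=1$, and $\nu$ is not needed where $\lambda=0$. Extended to $R^n$ by projection onto $S$, the map $G$ is a regularization.

At $(x,0)$, the arguments of $h$ in the first formula cluster in the convex set $U(x)$. The second formula takes values in $T(\nu)$, and $\nu\to x$. Therefore, for $x\in S$,

$$\text{every member of }G^*(x)\text{ maps }I^m\text{ into }T(x),\qquad G_0(x)=g_x. \tag{5}$$

*Step 4: the representation.* Apply Theorem 1 to $G$ with $Q=S$ and $k=n-1$, obtaining $\ell:R^n\to R$, $H$ and $W$. Choose $t_0<\dots<t_q$ so that $\ell(S)\subset[t_0,t_q]$ and $H^*$ is single-valued away from the $t_i$. Then $H_0$ is continuous away from the $t_i$, and its one-sided limits $H_0(t_i\pm)$ lie in $H^*(t_i)$.

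We let one auxiliary variable both bridge the jumps of $H_0$ and run through $I$. For $t_i<t<t_{i+1}$, put

$$\sigma(t)=\frac{2(t_{i+1}-t)}{t_{i+1}-t_i},\qquad J(t)=[\sigma(t),\sigma(t)+1],\qquad\varphi(t,\theta)=(H_0(t),\theta-\sigma(t)).$$

Put $J(t_i)=[0,3]$. Let $\varphi(t_i,\theta)$ equal $(H_0(t_i-),\theta)$ on $[0,1]$ and $(H_0(t_i+),\theta-2)$ on $[2,3]$. On $[1,2]$, join these pieces by a semialgebraic path in $H^*(t_i)\times I$ that traverses all of $\{H_0(t_i)\}\times I$. Such a path exists because $H^*(t_i)$ is connected and semialgebraic.

Then $J$ is u.s.c., $\varphi$ is continuous and semialgebraic on its graph, and

$$\{H_0(t)\}\times I\ \subset\ \varphi(t,J(t))\ \subset\ H^*(t)\times I. \tag{6}$$

Let $\kappa:I\times I^r\to I^m$ be a continuous surjection. Define

$$V(x)=W(x)\times J(\ell x)\times I^r,$$

$$M(x,s,\theta,y)=g(s)\big(\kappa(u,y)\big),\qquad\text{where }(g,u)=\varphi(\ell x,\theta).$$

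By (6) and Theorem 1(i), $g(s)\in G^*(x)\subset B$. So $M$ is well defined and continuous on the graph of $V$, and $M(x,V(x))\subset T(x)$ by (5).

By Theorem 1(ii) and (5), some $s\in W(x)$ satisfies $H_0(\ell x)(s)=g_x$. The first inclusion in (6) then shows that $M(x,V(x))\supset g_x(I^m)=T(x)$.

After rescaling $[0,3]$ to $I$, we have a representation of order $n+r$. Taking $r=0$ and a Peano curve for $\kappa$ gives (c). Taking $r=m-1$ and the identity for $\kappa$ gives (d). ∎

Combining Theorem 2 with [8, 9] gives the following.

**Corollary 1.** *Every u.s.c. semialgebraic multifunction with contractible values on a closed convex subset of $R^n$ has a representation of order $n$.*

Multifunctions with contractible values are the ones used by Saigal [2] and by Chan and Pang [3]. For semialgebraic data, they are thus contained in the class (2).

## 3. The Number of Auxiliary Variables

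We return to $m=n$ and show first that the orders in Theorem 2 cannot be lowered.

**Theorem 3.** *For every $n\ge1$ there are u.s.c. semialgebraic multifunctions $T_1,T_2:R^n\to R^n$ with contractible values such that*

(i) *every representation of $T_1$ has order at least $n$;*

(ii) *every representation of $T_2$ with $M$ semialgebraic has order at least $2n-1$.*

*Proof.* (i) Let $T_1(x)=\{x/\|x\|\}$ for $x\ne0$, and let $T_1(0)$ be the closed unit ball. Suppose $T_1$ has a representation of order $p<n$. Apply the Borsuk–Ulam theorem to approximations of $V$ on the sphere of radius $r$, and pass to the limit. This gives $x_r$ with $\|x_r\|=r$ and a point $y_r\in V(x_r)\cap V(-x_r)$. Then

$$\|M(x_r,y_r)-M(-x_r,y_r)\|=2.$$

As $r\to0$, the points $y_r$ stay bounded, which contradicts the continuity of $M$.

(ii) For $n=1$ take $T_2=T_1$. For $n\ge2$, let $D$ be the closed unit ball of $R^{n-1}$, and put

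$$Z_c=([-1,0]\times D)\cup(I\times\{c\}),\qquad c\in D.$$

Let $T_2(0)=[-1,1]\times D$. For $x\neq0$, let $T_2(x)=Z_c$ with $c=(x_2,\dots,x_n)/\|x\|$.

Suppose a representation with $M$ semialgebraic is given, and write $\varphi=M(0,\cdot)$. For each $c\in D$, approach $0$ along a ray on which $T_2=Z_c$. The Blaschke selection theorem gives a compact convex $D_c\subset C$ with $\varphi(D_c)=Z_c$. The semialgebraic set $\varphi(C\cap\operatorname{aff}D_c)$ contains $Z_c$, so $\dim D_c\ge n$.

Let $0<t<1$. On the relative interior of $D_c$, the first component of $\varphi$ takes values on both sides of $t$, and it equals $t$ only where $\varphi=(t,c)$. Thus $\varphi^{-1}(t,c)$ separates this relative interior, and so has dimension at least $n-1$. This holds for every point of the $n$-dimensional set $(0,1)\times D$. Hence $p\ge\dim C\ge2n-1$. ∎

Without the semialgebraic hypothesis, each additional variable enlarges the class (2). This remains so if we only ask for a *selection* of $T$, that is, a multifunction $T'$ with $T'(x)\subset T(x)$ for all $x$, to be representable. A selection is all that is needed to solve (3).

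**Theorem 4.** *Let $n\ge2$ and $p\ge1$. There is a u.s.c. multifunction $R^n\to R^n$ with contractible values that has a representation of order $p$, with $M$ polynomial, while none of its selections has a representation of smaller order. There is also an approximable u.s.c. multifunction $R^n\to R^n$ with contractible values none of whose selections has a representation.*

*Proof.* Regard $R^2$ as a subspace of $R^n$. Fix distinct points $t_2,\dots,t_p\in(0,1)$ and polynomials $L_j$ with $L_j(t_i)=\delta_{ij}$. Put

$$M(y)=\Big(y_1,\ \sum_{j=2}^p y_jL_j(y_1)\Big),\qquad B_j(c)=I^j\times\{c\}\quad(c\in I^{p-j}).$$

For $j\ge1$, the set $M(B_j(c))$ is the region between the graphs of two continuous functions on $I$, so it is contractible.

We define u.s.c. multifunctions $V_{j,c}:[-1,1]\to B_j(c)$, single-valued at $\pm1$, by recursion. Let $V_{0,c}\equiv\{c\}$, and let $(q_i)$ be a dense sequence in $I$. For $j\ge1$, put $V_{j,c}(0)=B_j(c)$ and $V_{j,c}=\{(0,c)\}$ on $[-1,0)$. On each interval $[1/(2i),1/(2i-1)]$ place an affinely reparametrized copy of $V_{j-1,(q_i,c)}$, and interpolate linearly across the gaps.

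Let $V$ be the result for $j=p$, extended by constants to $R$, and put $T(x)=M(V(x_1))$. This is a representation of order $p$. By induction, the graph of each $V_{j,c}$ is the closure of its single-valued part. Therefore $T$ is its own only u.s.c. selection, and it remains to bound the order of representations of $T$.

Let $T(x)=N(x,W(x))$ be a representation, with $N$ defined on $R^n\times C$. Consider pairs $(\varphi,D)$, where $\varphi:C\to R^n$ is continuous and $D\subset C$ is compact and convex. For $j\ge1$, say that such a pair has *type* $(j,c)$ if both of the following hold:

1. $\varphi(D)=M(B_j(c))$.
2. If $j\ge2$, then for every $b\in I$ there is $D_b\subset D$ such that $(\varphi,D_b)$ has type $(j-1,(b,c))$.

By induction and the Blaschke selection theorem, types pass to the limit when the $\varphi$ converge locally uniformly, the $D$ converge in the Hausdorff metric, and the $c$ converge. Every $b\in I$ is the limit of a subsequence of $(q_i)$. A second induction, using the upper semicontinuity of $W$, therefore shows that $(N(x,\cdot),W(x))$ has type $(j,c)$ whenever $x_1$ is the center of a copy of $V_{j,c}$.

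We claim that type $(j,c)$ implies $\dim D\ge j$. For $j=1$ this holds because $\varphi(D)$ is not a point. Let $j\ge2$ and suppose $\dim D\le j-1$. By induction, every $D_b$ then has nonempty interior in $\operatorname{aff}D$. Fix a countable dense subset of $\operatorname{aff}D$. Since $\varphi_1(D_b)=I$, each $D_b$ contains a point of this subset with $\varphi_1<t_j$ and another with $\varphi_1>t_j$.

There are uncountably many $b$, so two sets $D_b$ and $D_{b'}$ with $b\ne b'$ contain the same such pair. The segment joining the pair lies in both sets and contains a point with $\varphi_1=t_j$. But $M(B_{j-1}(b,c))$ meets the line $z_1=t_j$ only at $(t_j,b)$, and likewise for $b'$. This forces $b=b'$, a contradiction. The claim follows, and it gives $\dim W(0)\ge p$.

For the last assertion, place the $p$th example on the slab $1/(2p)\le x_1\le1/(2p-1)$, scaled so that its values lie within $1/p$ of the origin. Interpolate linearly between the slabs, extend by a constant for $x_1\ge1$, and take the value $\{0\}$ for $x_1\le0$. The result is u.s.c. with contractible values, hence approximable. A representation of any selection would have order at least $p$ for every $p$. ∎

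## 4. Applications

Theorem 2 converts (3) into an ordinary variational inequality in $2n$ variables, by means of a map that does not depend on the feasible set.

**Theorem 5.** *Let $S\subset R^n$ be closed and convex, and let $T:S\to R^n$ be u.s.c., semialgebraic and approximable, with connected values. There are continuous maps $M,N:S\times I^n\to R^n$ with the following property. For every closed convex $S_0\subset S$, the solutions $(\bar x,\bar z)$ of* (3) *on $S_0$ are exactly the pairs $(\bar x,M(\bar x,\bar y))$, where $(\bar x,\bar y)\in S_0\times I^n$ satisfies*

$$\langle M(\bar x,\bar y),x-\bar x\rangle+\langle N(\bar x,\bar y),y-\bar y\rangle\ge0\qquad\text{for all }(x,y)\in S_0\times I^n. \tag{7}$$

*Proof.* Take $M$ and $V(x)=\prod_i[\alpha_i(x),\beta_i(x)]$ from Theorem 2(c). The sets $E_i^-=\{(x,s):s\le\beta_i(x)\}$ and $E_i^+=\{(x,s):s\ge\alpha_i(x)\}$ are closed. Put

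$$N_i(x,y)=\operatorname{dist}((x,y_i),E_i^-)-\operatorname{dist}((x,y_i),E_i^+).$$

Then $N_i$ is positive for $y_i>\beta_i(x)$, negative for $y_i<\alpha_i(x)$, and zero otherwise. Inequality (7) splits into one inequality in $x$ and one in $y$. The latter holds exactly when $\bar y\in V(\bar x)$, and the former is then (3). ∎

When $S_0$ is a cone, this applies to the generalized complementarity problem of [1, 2].

Next, a composition of convex-valued multifunctions, as in [6], needs only one multivalued factor when the composite is semialgebraic.

**Corollary 2.** *Let $S_0\subset R^n$ and $S_1,\dots,S_k$ be closed convex sets in Euclidean spaces, and let each $T_i:S_{i-1}\to S_i$ have a representation. If $T=T_k\circ\dots\circ T_1$ is semialgebraic, then it has a representation of order $n$.*

*Proof.* The composite is u.s.c. and has connected values. Approximate each $T_i$ on a sufficiently large compact convex set, project the approximations into $S_i$, and compose them. As the errors tend to zero, all cluster points of the resulting graphs lie in the graph of $T$. Hence $T$ is approximable, and Theorem 2 applies. ∎

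Finally, condition (b) of Theorem 2 cannot in general be replaced by an effective test.

**Corollary 3.** *Let $n\ge5$. No algorithm decides whether a u.s.c. multifunction $R^n\to R^n$, given by a semialgebraic formula with rational coefficients, has a representation.*

*Proof.* By the Novikov–Boone theorem [14, Chap. 12], some connected finite $2$-complex $K$ has a fundamental group with unsolvable word problem. Embed $K$ in $R^5\subset R^n$ with rational vertices. Given an edge loop $\gamma$ in $K$, parametrize it piecewise linearly by the boundary of $[-1,1]^2$. Write $u=(x_1,x_2)$, and put

$$T(x)=\{\gamma(u/\|u\|_\infty)\}\quad\text{if }u\ne0,\qquad T(x)=K\quad\text{if }u=0.$$

If $\gamma$ is null-homotopic, inserting a null-homotopy in $\{\|u\|_\infty\le\varepsilon\}$ gives approximations of $T$. Conversely, a close approximation on $[-1,1]^2\times\{0\}$ can be retracted into $K$, and its boundary loop is then homotopic to $\gamma$. By Theorem 2, $T$ has a representation exactly when $\gamma$ is null-homotopic. ∎
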